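# k-Median with Outliers in ρ-Metrics: The Approximation Threshold is Θ(ρ²)

Claude

*Autonomous unpublished manuscript*

**Abstract:** A ρ-metric satisfies the triangle inequality up to a factor of ρ. Examples are squared distances and many M-estimators. Statman, Rozenberg and Feldman showed that k-means++ is an $O(\rho^2\log k)$-approximation in such spaces. With $m$ outliers and constant ρ, they obtained an $O(\log(k+m))$-approximation in time exponential in $k$.

We give an $O(\rho^2)$-approximation with exactly $k$ centers and $m$ outliers. It is deterministic, and its running time is polynomial in the number $n$ of points and in $\log\rho$. A randomized version takes $n\cdot\mathrm{poly}(k,m,\rho,\log n)$ time. The factor is optimal up to an absolute constant: for each rational $\rho>1$, every factor below $1+(\rho^2-1)/e$ is NP-hard to achieve.

**Keywords:** Clustering, Outliers, Relaxed triangle inequality, Hardness of approximation

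## 1. Introduction

We begin with the known guarantees for clustering, for seeding, and for clustering with outliers. Our results follow in Section 2.

### 1.1. Clustering

The k-median problem asks for $k$ centers that minimize the sum of distances from the input points to their nearest centers. In k-means the distances are squared. In metric spaces, the primal-dual method gives constant factors for both problems [2,3]. For a fixed power $z\ge1$ of a metric, [4] gives the factor $(3^z+1)/2+\varepsilon$.

In robust statistics the distance is usually passed through some other loss function. The result then satisfies only a relaxed triangle inequality, with a parameter ρ [1,5]. Unlike a power of a metric, such a function may be discontinuous: an arbitrarily small move of a center can multiply a distance by ρ.

### 1.2. Seeding

The k-means++ algorithm [6] draws each new center with probability proportional to its current cost. Statman, Rozenberg and Feldman [1, Theorem 13] proved that for every ρ-metric and $k\ge2$, with probability at least $1-\delta$, its cost is at most $8\rho^2\delta^{-2}(1+\ln k)$ times the optimum. The logarithm is inherent in this algorithm, even for metrics. Sharp bounds appear in [7,8].

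### 1.3. Clustering with outliers

In the formulation of [9], the $m$ points farthest from the centers are not charged. For metric k-median, the first constant factor that respects both $k$ and $m$ is due to [10]. It was reduced to $7.081+\varepsilon$ in [11] and to $6.994+\varepsilon$ in [12]. For squared metrics, [11] gave $53.002+\varepsilon$, and Jiang [13] recently obtained $9+\varepsilon$ in $2^{O(1/\varepsilon^3)}n^4\log n$ time. Smaller factors are known in time exponential in $k$ and $m$ [14].

These results concern metrics and their fixed powers. For ρ-metrics, [1, Corollary 17] gives an $O(\log(k+m))$-approximation in $O(n)$ time when $k$, $m$ and ρ are constants. The factor hides a power of ρ, and the time hides an exhaustive search that is exponential in $k$.

## 2. Our contribution

What is the best factor that a polynomial-time algorithm can guarantee in a ρ-metric with outliers? We show that it is $\Theta(\rho^2)$, unless P = NP.

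(i) We give a deterministic $O(\rho^2)$-approximation for all ρ, $k$ and $m$, in time polynomial in $n$ and $\log\rho$. It removes both the logarithmic factor and the exponential running time of [1]. See Theorem 15.

(ii) We obtain the same order of approximation in $n\cdot\mathrm{poly}(k,m,\rho,\log n)$ time. As a simple by-product, the factor $O(\log(k+m))$ of [1] becomes $2\rho+\varepsilon$, still in $O(n)$ time for constant parameters. See Corollary 17.

(iii) We prove a matching lower bound of $1+(\rho^2-1)/e$. Under Gap-ETH it holds even in time $F(k)\cdot\mathrm{poly}(n)$, for any function $F$. Without outliers, such time suffices for a randomized $(2\rho+\varepsilon)$-approximation. In this regime, outliers therefore raise the factor from $O(\rho)$ to $\Theta(\rho^2)$. See Theorem 18.

Our absolute constant is large. For metrics and squared metrics, the factors in [12,13] are smaller than ours.

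### 2.1. One fixed center, or one center per region

The closest work is [13], whose two-part outline we share. Its first part interpolates between primal-dual solutions of [2,9], in the spirit of [3]. Lemmas 5 and 7–9 below, and the parametric search, are essentially [13, Section 2.2 and Lemma 3.1]. We prove them because we need them for ρ-metrics and with one center fixed in advance.

The second part of [13] partitions the input into cells, exchanges inliers with outliers, and runs a dynamic program. Its time is exponential in the number of exceptional cells. That number is bounded using the triangle inequality, so a direct translation would make it grow with ρ.

Our new step avoids a growing number of exceptions. We show that the primal-dual method leaves unserved only a small fraction of the size of the smallest cluster (Theorem 10). This loss can be absorbed if one point cheaply serves two optimal clusters, or one cluster and enough outliers. If there is no such point, we construct regions that need at most one center each, apart from two guessed centers. In both cases every reassignment follows a path of at most four steps, which yields the factor $\rho^2$.

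Isolating clusters that cannot be merged is an idea from [15,16], and taking dense balls first is an idea from [5].

## 3. Triangular Calculus

**Definition 1** (ρ-metric [1])**.** *Let $\rho\ge1$, let $P$ be a set of $n$ points, and let $f:P^2\to[0,\infty)$ be symmetric with $f(p,p)=0$. We call $(P,f)$ a ρ-metric if $f(p,y)\le\rho(f(p,x)+f(x,y))$ for all $p,x,y\in P$.*

Splitting a path at its middle point, and then splitting each half, gives

$$f(p_0,p_4)\le\rho^2\sum_{j=1}^4 f(p_{j-1},p_j).\tag{1}$$

Points may repeat, so (1) also applies to paths of three steps.

Let $C$ be a multiset of points of $P$. It is stored as $s$ distinct points with multiplicities, and its $|C|$ copies are treated as different elements. We write $f(p,X)=\min_{x\in X}f(p,x)$ and $f(Q,X)=\sum_{p\in Q}f(p,X)$. Any other function of points is also extended to sets by summation. Let $[k]=\{1,\dots,k\}$ and $(a)_+=\max\{a,0\}$. Running times count arithmetic operations and evaluations of $f$.

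**Definition 2** (k-median with m outliers)**.** *Let $f_q(C,X)$ be the sum of the $q$ smallest values $f(p,X)$ over $p\in C$, or zero if $q\le0$. For $k\in[n]$ and $m\ge0$, put*

$$\mathrm{cost}(C,X)=f_{|C|-m}(C,X),\qquad \mathrm{opt}(C)=\min_{X\subseteq P,\ 1\le|X|\le k}\mathrm{cost}(C,X).$$

The problem of [1] is the case $C=P$. A solution with fewer than $k$ centers can be padded to exactly $k$.

**Lemma 3.** *Some set of at most $k$ points of $C$ has cost at most $2\rho\,\mathrm{opt}(C)$. In $\mathrm{poly}(s,\log(\rho|C|))$ time we can either find a solution of cost zero, or certify that $\mathrm{opt}(C)>0$ and list numbers one of which lies in $[\mathrm{opt}(C),2\,\mathrm{opt}(C)]$.*

**Proof.** Replace each optimal center $o$ by the nearest point $z$ of its cluster. Every $p$ in this cluster satisfies

$$f(p,z)\le\rho(f(p,o)+f(o,z))\le2\rho f(p,o),\tag{2}$$

which proves the first claim.

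The relation $f(p,p')=0$ is an equivalence. So $\mathrm{opt}(C)=0$ exactly when the $k$ largest classes in $C$ contain at least $|C|-m$ points. Otherwise, let $\phi$ be the largest distance charged in the solution above. Then $\phi/(2\rho)\le\mathrm{opt}(C)\le|C|\phi$. We list $2^j\phi/(2\rho)$ for $0\le j\le\lceil\log_2(2\rho|C|)\rceil$ and for each of the at most $s^2$ possible values $\phi>0$. □

## 4. Clustering with one fixed center

In this section we fix $z\in P$, an integer $q\in[|C|]$, and an integer $2\le\ell\le n$. Put $g(p)=f(p,z)/(3\rho^2)$.

**Definition 4** (plan)**.** *A plan consists of centers $o_1,\dots,o_\ell\in P$ and disjoint, possibly empty, sets $C_0,\dots,C_\ell\subseteq C$ of total size $q$. Its value is $g(C_0)+\sum_{i=1}^\ell f(C_i,o_i)$.*

Given $\lambda\ge0$ and prices $\alpha_p\ge0$ for $p\in C$, the *supporters* of $x\in P$ are $S(x)=\{p\in C\mid\alpha_p>f(p,x)\}$. Let $S(X)=\bigcup_{x\in X}S(x)$. The center $x$ is *tight* if $\sum_{p\in C}(\alpha_p-f(p,x))_+=\lambda$. A tight center $x$ is a *witness* of $p$ if $f(p,x)\le\alpha_p$ and every supporter of $x$ has price at most $\alpha_p$.

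**Lemma 5.** *For every $\lambda\ge0$ there is a unique price vector α such that*

*(a) $\alpha_p\le g(p)$ for all $p\in C$, and $\sum_{p\in C}(\alpha_p-f(p,x))_+\le\lambda$ for all $x\in P$;*

*(b) every $p$ with $\alpha_p<g(p)$ has a witness.*

*It is continuous in λ. The prices and witnesses can be computed in $n\cdot\mathrm{poly}(s)$ time.*

**Proof.** *Existence.* All points start as active and are frozen in rounds. In each round let

$$\pi_x(t)=\sum_{p\text{ frozen}}(\alpha_p-f(p,x))_++\sum_{p\text{ active}}(t-f(p,x))_+,$$

and let $t_x$ be the largest $t$ with $\pi_x(t)\le\lambda$. Let $t$ be the minimum of all the $t_x$ and of $g(p)$ over active $p$. If $t=g(p)$ for an active $p$, freeze all copies of $p$ at price $t$. Otherwise $t=t_x$ for some $x$, and we freeze at price $t$ every active $p$ with $f(p,x)\le t$. Such a point exists, since $\pi_x$ increases immediately after $t_x$.

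There are at most $s$ rounds. Freezing at price $t$ changes no value $\pi_x(t)$. Hence the successive values of $t$ do not decrease, and (a) holds. In a round of the second kind, $x$ receives λ from the points frozen so far. By (a), no point frozen later supports $x$. So $x$ is a witness of the points frozen in this round, and (b) holds.

*Uniqueness.* Suppose that $\alpha\ne\alpha'$ both satisfy (a) and (b). Among the points where they differ, choose $p$ that minimizes $\min\{\alpha_p,\alpha'_p\}$, say with $\alpha_p<\alpha'_p$. Then $p$ has a witness $x$ for α. By the choice of $p$, no supporter of $x$ has a smaller price in $\alpha'$. The point $p$ pays $x$ strictly more in $\alpha'$. Thus $\alpha'$ violates (a) at $x$.

*Continuity.* Taking $x=p$ in (a) gives $\alpha_p\le\lambda$. Let $\lambda_j\to\lambda$, and pass to a subsequence on which the prices converge and the choices in (b) are fixed. A supporter in the limit is a supporter for all large $j$. Hence the limit satisfies (a) and (b), and it equals the vector at λ by uniqueness. □

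Let μ be the $q$-th smallest price. Put $L=\{p\mid\alpha_p<\mu\}$, $T=\{p\mid\alpha_p=\mu\}$ and $\tau=q-|L|$. A *low set* is the union of $L$ with τ points of $T$.

**Definition 6.** *A set $X\subseteq P$ covers $p$ if $f(p,X\cup\{z\})\le3\rho^2\alpha_p$. It is complete if it covers some low set. A set $A$ of tight centers is admissible if the sets $S(x)$, $x\in A$, are pairwise disjoint and $S(A)$ is contained in a low set.*

Every set $X$ covers $S(X)$, and subsets of admissible sets are admissible.

**Lemma 7.** *Suppose that a plan of value at most $U$ exists. Then every low set $I$ satisfies*

$$\alpha(I)\le\ell\lambda+U.\tag{3}$$

*If $A$ is admissible and $X\supseteq A$ covers a set $J$ with $S(A)\subseteq J\subseteq I$, then*

$$f(J,X\cup\{z\})\le3\rho^2\big(U+(\ell-|A|)\lambda\big).\tag{4}$$

*If $X\supseteq A$ is complete, the same bound holds for $f_q(C,X\cup\{z\})$.*

**Proof.** By Lemma 5(a), $\alpha(C_0)\le g(C_0)$ and $\alpha(C_i)\le\lambda+f(C_i,o_i)$ for $i\in[\ell]$. Summing gives (3), since $I$ has the $q$ smallest prices. Next,

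$$f(J,X\cup\{z\})\le\big(\alpha(S(A))-\lambda|A|\big)+3\rho^2\alpha(J\setminus S(A))\le3\rho^2\big(\alpha(I)-\lambda|A|\big),$$

where the first term is the cost of assigning each supporter to its center in $A$, and so is non-negative. This proves (4).

A complete $X$ covers $L$, $S(A)$ and at least τ points of $T$. Since $|S(A)\cap T|\le\tau$, it covers a low set that contains $S(A)$, and we take $J=I$ to be this set. □

**Lemma 8.** *Let $X$ be a set of tight centers.*

*(i) Every point not covered by $X$ has a witness $w\notin X$ with $S(w)\cap S(X)=\emptyset$.*

*(ii) Suppose that $X$ is not complete, and let $w$ be such a witness for an uncovered point of minimum price. If $X\cup\{w\}$ is not complete either, then*

$$S(w)\subseteq L\quad\text{or}\quad|S(X\cup\{w\})\cap T|<\tau,\tag{5}$$

*and $A\cup\{w\}$ is admissible for every admissible $A\subseteq X$.*

**Proof.** (i) An uncovered point $p$ has $\alpha_p<g(p)$, so it has a witness $w$. Since $w$ covers $p$, we have $w\notin X$. Suppose that $p'\in S(w)\cap S(x)$ for some $x\in X$. Each step of the path $p,w,p',x$ has length at most $\alpha_p$. By (1), $X$ covers $p$, a contradiction.

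(ii) The chosen point $p$ lies in $L\cup T$, and hence $S(w)\subseteq L\cup T$. If $p\in L$, then $S(w)\subseteq L$. Otherwise $X$ covers $L$, so the incomplete set $X\cup\{w\}$ covers fewer than τ points of $T$. This proves (5). Admissibility follows from (5) and (i). □

Call $(A,y)$ a *good pair* if $A$ is admissible and $A\cup\{y\}$ is complete. Starting from $A=\emptyset$ and applying Lemma 8(ii) repeatedly, we find a good pair $(A_\lambda,y_\lambda)$ within $s$ steps.

**Lemma 9.** *Suppose that, for the same λ, we are given a good pair $(A,y)$ with $|A|\le\ell-2$ and an admissible set of size at least $\ell-2$. In $n\cdot\mathrm{poly}(s,\ell)$ time we can find an admissible set $D$ of size $\ell-2$ and a complete set $X\supseteq D$ of size at most $\ell$.*

**Proof.** Start from an admissible $D$ of size $\ell-2$. If $A\subseteq D$, return $X=D\cup\{y\}$. Otherwise let $v$ be the first center of $A\setminus D$ in a fixed order, and note that $D\setminus A\ne\emptyset$. If $D\cup\{v\}$ is complete, return it. If not, apply Lemma 8(ii) to it to obtain $w$, and return $D\cup\{v,w\}$ if this set is complete. In the remaining situation $D\cup\{w\}$ is admissible, and we update $D$ as follows.

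**Case (i): $D\cup\{v\}$ is admissible.** Replace any center of $D\setminus A$ by $v$.

**Case (ii): $S(u)\cap S(v)\ne\emptyset$ for some $u\in D$.** Then $u\notin A$. Replace $u$ by $w$.

**Case (iii): neither holds.** Then $|S(D\cup\{v\})\cap T|>\tau$, so $S(w)\subseteq L$ by (5). Since $(D\cap A)\cup\{v\}$ is admissible, some $u\in D\setminus A$ has a supporter in $T$. Replace $u$ by $w$.

Each update preserves admissibility and size. Consider $|A\setminus D|$, the number of centers of $D$ that share a supporter with $v$, and the number of centers of $D$ with a supporter in $T$. This triple decreases lexicographically, so there are at most $\ell^3$ updates. □

The next theorem bounds the number of unserved points in terms of the smallest cluster of a plan.

**Theorem 10.** *Given $U>0$, in $n\cdot\mathrm{poly}(s,\ell,\log n)$ time we can compute $X\subseteq P$ with $|X|\le\ell$ such that, for every plan of value at most $U$,*

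$$f_{q-d}(C,X\cup\{z\})\le81\rho^2U,\qquad\text{where } d=\Big\lfloor\min_{i\in[\ell]}|C_i|/12\Big\rfloor.$$

**Proof.** Compute the good pair $(A,y)$ at $\lambda=13U$. We assume that a plan of value at most $U$ exists, since otherwise any output is valid. We have $\lambda|A|\le\alpha(S(A))\le\ell\lambda+U$ by (3), so $|A|\le\ell$.

**Case (i): $|A|=\ell$.** Return $X=A$. Let $I\supseteq S(A)$ be a low set. By (3), $\alpha(I\setminus S(A))\le U$.

If a point of $L$ were uncovered, Lemma 8(i) would give a tight $w$ with $S(w)\subseteq L\setminus S(A)$. This is impossible, because $\alpha(S(w))\ge\lambda>U$. So the uncovered points of $I$ all have price μ, and their number $d'$ satisfies $d'\mu\le U$.

Fix $i\in[\ell]$. Omitting $C_i$ from the proof of (3) shows that the $q-|C_i|$ smallest prices sum to at most $(\ell-1)\lambda+U$. Therefore

$$\ell\lambda\le\alpha(I)\le(\ell-1)\lambda+U+|C_i|\mu,$$

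which gives $|C_i|\mu\ge12U$. Hence $d'\le|C_i|/12$ for every $i$, that is, $d'\le d$. By (4), the covered points of $I$ cost at most $3\rho^2U$.

**Case (ii): $|A|=\ell-1$.** Return $A\cup\{y\}$. Lemma 7 bounds its cost by $42\rho^2U$.

**Case (iii): $|A|\le\ell-2$.** It suffices to find $\lambda\in[0,13U]$ at which Lemma 9 applies. Lemma 7 then bounds the cost by $3\rho^2(U+2\lambda)\le81\rho^2U$.

We use parametric search [17]. Maintain $a<b$, an admissible set of size at least $\ell-2$ at $a$, and a good pair at $b$ whose set has size at most $\ell-2$. Initially $b=13U$ and $a=0$. At $\lambda=0$ all prices vanish and every set is admissible.

Simulate the computation of $(A_\lambda,y_\lambda)$ for an unspecified $\lambda\in(a,b)$. All numbers in it are affine functions of λ. If a comparison changes its outcome at some $c\in(a,b)$, compute $(A_c,y_c)$. Set $b:=c$ if $|A_c|\le\ell-2$, and $a:=c$ otherwise. At the end, a single pair $(A',y')$ is good throughout $(a,b)$.

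This pair is also good at $a$ and at $b$. Indeed, the prices are continuous and there are finitely many possible low sets. Tightness, covering and being a low set are closed conditions, and supporter sets can only shrink in a limit. So Lemma 9 applies at $a$ if $|A'|\le\ell-2$, and at $b$ otherwise.

Each round of Lemma 5 treats the $n$ centers independently and then takes a minimum. Thus the comparisons form $\mathrm{poly}(s)\log n$ batches of at most $n$ independent comparisons. A binary search over the roots in a batch resolves it with $O(\log n)$ ordinary runs. This gives the stated time. □

## 5. k-Median with m outliers

We now assume that $k\ge3$ and $0<\mathrm{opt}(C)\le U$, and put $q=|C|-m$. Fix optimal centers $o_1,\dots,o_k$ with clusters $C_1,\dots,C_k$ of total size $q$. Their points are the *inliers*, and the other points of $C$ are the *outliers*. No cluster is empty, since an unused center could be moved to reduce the cost.

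Let $C_1$ be a smallest cluster. Put $b(p)=f(p,o_i)$ for $p\in C_i$, and let $z_1$ minimize $b$ over $C_1$.

**Definition 11** (reducible instance)**.** *A point $z\in C$ is a hub of $C_i$ if $f(C_i,z)\le\rho^2(b(C_i)+36U)$. The instance is reducible if there is $z\in C$ such that*

*(i) $z$ is a hub of two clusters, or*

*(ii) $z$ is a hub of some $C_i$ with $i\ne1$, and $f(R,z)\le8\rho U$ for some set $R$ of at least $|C_i|/12$ outliers.*

**Lemma 12.** *If the instance is reducible, there are $z\in C$ and $0\le d\le m$ such that Theorem 10, applied with $z$, $q+d$, $k-1$, $25U$ in place of $z$, $q$, $\ell$, $U$, returns $X$ with $\mathrm{cost}(C,X\cup\{z\})\le2025\rho^2U$.*

**Proof.** In case (i), move both clusters to $C_0$, add one empty cluster, and take $d=0$. This plan has value at most $U+72U/3=25U$.

In case (ii), take $d=\lfloor|C_1|/12\rfloor\le|R|$, and move $C_i$ and $d$ points of $R$ to $C_0$. This plan has value at most $U+12U+8U/3\le25U$, and $C_1$ is still its smallest cluster.

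In both cases Theorem 10 serves $q$ points at cost at most $81\rho^2\cdot25U$. □

For irreducible instances we use the following partition.

---

**Algorithm 1:** REGIONS$(C,U,z_1)$; see Lemmas 13 and 14.

**Input:** A multiset $C$, a number $U>0$, and a point $z_1\in C$.

**Output:** A partition of $C$ into regions.

1. Set $Z:=\{z_1\}$.
2. For each *scale* $N=2^{\lceil\log_2|C|\rceil},\dots,4,2,1$, put $r_N=4U/N$ and perform Line 3. A point $p$ is *blocked* if currently $f(p,Z)\le2\rho r_N$.
3. While some $x\in P$ has $N$ unblocked points of $C$ within distance $r_N$, make $N$ such points a *core* $Q$. Set $x_Q:=x$, $r_Q:=r_N$ and $Z:=Z\cup Q$.
4. Call $x\in P$ an *anchor* of $Q$ if at least half of $Q$ is within distance $r_Q$ of $x$. Put $\delta(p,Q)=\max\{r_Q,\ \min_{x\text{ anchor of }Q}f(p,x)\}$.
5. Put each $p\in C$ in the region of a core that minimizes $\delta(p,Q)$. If there is no core, return the single region $C$.

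---

All copies of a core point are blocked, so there are at most $s$ cores. Any two points of a core $Q$ are within distance $2\rho r_Q$. Hence

$$f(Q,z)\le8\rho U\quad\text{for every }z\in Q.\tag{6}$$

An inlier $p$ is *near* at scale $N$ if $b(p)\le r_N$. Fewer than $N/4$ inliers are not near, because their total cost is at most $U$.

**Lemma 13.** *Suppose that the instance is irreducible. Then there are distinct cores $Q_2,\dots,Q_k$ with the following properties.*

*(i) $|C_i|\le3|Q_i|$, and at least half of $Q_i$ consists of points $p\in C_i$ with $b(p)\le r_{Q_i}$.*

*(ii) At least three quarters of the points of every other core are outliers. We call these cores spare.*

*(iii) If $p\in C_i$ with $i\ne1$ lies in the region of a core $Q\ne Q_i$, then $r_{Q_i}<b(p)$ and $\delta(p,Q)\le b(p)$.*

**Proof.** A core *touches* $C_i$ if it contains a point of $C_i$ that is near at the scale of the core. We regard $C_1$ as touched from the start.

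Once a cluster is touched, all its points that are near at the current scale are blocked. For $C_1$ this follows from (2). For the other clusters it holds because two near points of one cluster are within distance $2\rho r_N$, and $r_N$ only grows. So no core touches $C_1$, and at most one core touches any other cluster.

We will use the following implication for $z\in C$:

$$|C_i|\le3N,\quad p\in C_i\text{ is near at scale }N,\quad f(p,z)\le2\rho r_N\quad\Longrightarrow\quad z\text{ is a hub of }C_i.\tag{7}$$

Indeed, every $p'\in C_i$ has $f(p',z)\le\rho(f(p',p)+f(p,z))\le\rho^2(b(p')+3r_N)$, and $3r_N|C_i|\le36U$.

We prove by induction that every cluster that is untouched at the start of scale $N$ has size at most $3N$. This is clear at the first scale. Assume it up to scale $N$.

**Cores of scale $N$.** Suppose that such a core $Q$ touches $C_i$. By (7), all points of $Q$ are hubs of $C_i$. By irreducibility, $Q$ touches no other cluster. It also contains fewer than $N/4$ outliers, by irreducibility, (6) and $N/4\ge|C_i|/12$. So at least half of $Q$ consists of near points of $C_i$, and we set $Q_i=Q$. If $Q$ touches no cluster, it contains no near inlier, so at least $3N/4$ of its points are outliers.

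This description of the cores of size at least $N$ has the following consequence.

$(*)$ *If $i\ne1$ and $|C_i|\le3N$, then neither $z_1$ nor any point of a core $Q\neq Q_i$ with $|Q|\ge N$ is a hub of $C_i$.*

To see this, note that $z_1$ is a hub of $C_1$ by (2), and that the points of $Q_j$ are hubs of $C_j$. Such a hub would satisfy Definition 11(i). A hub in a spare core would satisfy Definition 11(ii), by (6).

**Inductive step.** Let $C_i$ be untouched at the end of scale $N$. By (7) and $(*)$, none of its near points is blocked. Since Line 3 does not apply to $x=o_i$, it has fewer than $N$ near points. Hence $|C_i|<5N/4\le3(N/2)$, as required. For $N=1$ all inliers are near, so $C_i$ would be empty. Thus every cluster is eventually touched, which proves (i) and (ii).

**Proof of (iii).** By (i), $o_i$ is an anchor of $Q_i$, so

$$\delta(p,Q)\le\delta(p,Q_i)\le\max\{r_{Q_i},b(p)\}.\tag{8}$$

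Let $N=|Q_i|$, and suppose that $b(p)\le r_N$. By (8) we have $|Q|\ge N$, and some anchor $x$ of $Q$ has $f(p,x)\le r_N$. Take $z\in Q$ with $f(x,z)\le r_Q\le r_N$. Then $f(p,z)\le2\rho r_N$, so $z$ is a hub of $C_i$ by (7). This contradicts $(*)$. Hence $b(p)>r_{Q_i}$, and (8) completes the proof. □

A *regional solution* for a pair $z_1,z'\in C$ opens these two points, gives one local center from $C$ to each of at most $k-2$ regions, and discards $m$ points. Every remaining point pays its distance to the nearest of $z_1$, $z'$ and the local center of its own region, if there is one.

**Lemma 14.** *If the instance is irreducible, then for some $z'\in C$ there is a regional solution for $z_1,z'$ of cost at most $11\rho^2\mathrm{opt}(C)$.*

**Proof.** For $i\ge2$, let $z_i$ minimize $b$ over $Q_i\cap C_i$. By Lemma 13(i), $b(z_i)\le r_{Q_i}$ and $b(z_i)\le6b(C_i)/|C_i|$. Therefore

$$f(C_i,z_i)\le\rho\big(b(C_i)+|C_i|b(z_i)\big)\le7\rho\,b(C_i).\tag{9}$$

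The bound $7\rho\,b(C_i)$ also holds for $i=1$, by (2). We open $z_1,\dots,z_k$ and divide the inliers into three kinds.

**Case (i): $p\in C_1$, or $p\in C_i$ lies in the region of $Q_i$.** Assign $p$ to the point $z_i$ of its own cluster. By (9), the total cost is at most $7\rho\,\mathrm{opt}(C)$.

**Case (ii): $p\in C_i$, $i\ne1$, lies in the region of $Q_j$ with $j\ne i$.** Let $x$ be the anchor of $Q_j$ nearest to $p$, and take $u\in Q_j$ with $f(x,u)\le r_{Q_j}$. By Lemma 13(iii), each step of the path $p,x,u,x_{Q_j},z_j$ has length at most $b(p)$. Assign $p$ to $z_j$, at cost at most $4\rho^2b(p)$ by (1).

**Case (iii): $p\notin C_1$ lies in the region of a spare core.** We discard all these inliers and serve equally many outliers instead. Let $t\ge1$ be their number, and let $p^*\in C_{i^*}$ minimize $b$ among them. Let $Q$ be the core of its region, and let $x$ be the anchor of $Q$ nearest to $p^*$. By Lemma 13(iii),

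$$t\le U/b(p^*)\le U/r_Q=|Q|/4.$$

At least half of $Q$ is within distance $r_Q$ of $x$, and at most a quarter of $Q$ consists of inliers. So we can choose $t$ outliers $u$ with $f(u,x)\le r_Q$. By Lemma 13(iii) and $b(z_{i^*})\le r_{Q_{i^*}}$, each step of the path $u,x,p^*,o_{i^*},z_{i^*}$ has length at most $b(p^*)$. Assigning these outliers to $z_{i^*}$ thus costs at most $4\rho^2t\,b(p^*)$. This is at most $4\rho^2$ times the optimal cost of the discarded inliers.

The total cost is at most $(7\rho+4\rho^2)\mathrm{opt}(C)$. Take $z'=z_{i^*}$, with $i^*=2$ if Case (iii) does not occur. For $i\notin\{1,i^*\}$, the point $z_i$ serves only the region of $Q_i$, so the solution is regional. □

---

**Algorithm 2:** CLUSTER$(P,f,C,k,m)$; see Theorem 15.

**Input:** A ρ-metric $(P,f)$, a multiset $C$ of its points, and integers $k,m$.

**Output:** A set of at most $k$ centers.

1. If Lemma 3 finds a solution of cost zero, return it. If $k\le2$, return the best set of at most $k$ points of $C$.
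2. For every $U$ in the list of Lemma 3, perform Lines 3 and 4.
3. For every $z\in C$ and $0\le d\le m$, compute $X\cup\{z\}$ as in Lemma 12.
4. For every $z_1,z'\in C$, compute REGIONS$(C,U,z_1)$ and a cheapest regional solution for $z_1,z'$.
5. Return the cheapest set of centers found.

---

**Theorem 15** (main result)**.** *For every ρ-metric $(P,f)$, multiset $C$, and integers $k\in[n]$ and $m\ge0$, Algorithm 2 returns $X\subseteq P$ with $|X|\le k$ and*

$$\mathrm{cost}(C,X)\le4050\rho^2\,\mathrm{opt}(C).$$

*It is deterministic and takes $n\cdot\mathrm{poly}(s,k,m,\log(\rho n|C|))$ time. For $C=P$ and $m\le n$, this is polynomial in $n$ and $\log\rho$.*

**Proof.** Line 1 is justified by Lemma 3. Otherwise, consider a listed $U\in[\mathrm{opt}(C),2\,\mathrm{opt}(C)]$. The bound follows from Lemma 12 if the instance is reducible, and from Lemma 14 if it is not.

For the running time, the guesses range over the $s$ distinct points of $C$, and Algorithm 1 takes $n\cdot\mathrm{poly}(s,\log|C|)$ time. It remains to find a cheapest regional solution. For each region, each choice of a local center or of none, and each number $j\le m$ of discarded points, we obtain the cost by sorting. A dynamic program then scans the regions and records the numbers of local centers and discarded points used so far. This takes $\mathrm{poly}(s,k,m)$ time. □

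For rational input all numbers have polynomial bit length, since the prices arise from at most $s$ rounds of affine operations with integer multiplicities.

## 6. Near-linear running time

We now reduce $s$ by sensitivity sampling [18], starting from the $(k+m)$-means reduction of [1]. Sensitivity-based coresets with outliers are known; see [19, Section 7.3]. We include a short proof for ρ-metrics.

**Lemma 16** (coreset)**.** *Let $\varepsilon\in(0,1)$ and $k+m<n$. In $O(n(k+m))$ time we can compute a multiset $C$ such that, with probability at least 0.99, $|C|=O(n)$, $s\le\mathrm{poly}(k,m,\rho,1/\varepsilon)\log n$, and every non-empty $X\subseteq P$ with $|X|\le k$ satisfies*

$$|\mathrm{cost}(C,X)-\mathrm{cost}(P,X)|\le\varepsilon\,\mathrm{cost}(P,X).$$

**Proof.** Run k-means++ for $h=k+m+1$ steps to obtain $Y$. The optimal centers together with the outliers serve all of $P$ at cost at most $\mathrm{opt}(P)$. By [1, Theorem 13], as stated in Section 1.2, with probability at least $1-1/400$ we have $f(P,Y)\le a\cdot\mathrm{opt}(P)$ for some known $a=O(\rho^2\log h)$. We condition on this event.

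Partition $P$ by nearest center in $Y$. For $p$ in the part $V$ of a center $y$, where $|V|>2m$, put

$$\sigma_p=\rho a\frac{f(p,Y)}{f(P,Y)}+\frac{2\rho^2(a+1)}{|V|},$$

with $0/0=0$. Fix $X$ and let $c=\mathrm{cost}(P,X)$. At least half of the points $p'\in V$ are charged in $c$. Averaging $f(y,X)\le\rho(f(y,p')+f(p',X))$ over them gives $f(y,X)\le2\rho(a+1)c/|V|$. Hence

$$f(p,X)\le\rho\big(f(p,Y)+f(y,X)\big)\le\sigma_pc.\tag{10}$$

Let Γ be a sufficiently large constant times $\varepsilon^{-2}(m+k\log n)$. Put $w_p=\max\{1,\lfloor1/(\Gamma\sigma_p)\rfloor\}$, and put $w_p=1$ in parts of size at most $2m$. Independently for each $p$, insert $w_p$ copies of $p$ into $C$ with probability $1/w_p$. Then $E|C|=n$ and

$$E[s]\le2mh+2\Gamma\big(\rho a+2\rho^2(a+1)h\big).$$

By Markov's inequality, each of the two size bounds fails with probability at most $1/400$.

Call $p$ *light* if $w_p\ge2$. By (10), $w_pf(p,X)\le c/\Gamma$ for light $p$. Let $\Phi(P)$ and $\Phi(C)$ be the costs of $X$ when up to $m$ points are discarded but no light point may be. Each exceeds the corresponding true cost by an amount in $[0,mc/\Gamma]$.

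The points that are not light contribute equally to $\Phi(P)$ and $\Phi(C)$. The light part of $\Phi(C)$ is a sum of independent variables in $[0,c/\Gamma]$. Its mean is the light part of $\Phi(P)$, which is at most $2c$. Bernstein's inequality gives

$$\Pr\{|\Phi(C)-\Phi(P)|>\varepsilon c/2\}\le2e^{-\varepsilon^2\Gamma/20}.$$

A union bound over the at most $n^k$ sets $X$, together with $m/\Gamma\le\varepsilon/2$, proves the lemma. □

**Corollary 17.** *For the k-median with $m$ outliers of a ρ-metric, we can compute each of the following with probability at least 0.99:*

*(i) an $O(\rho^2)$-approximation in $n\cdot\mathrm{poly}(k,m,\rho,\log n)$ time;*

*(ii) a $(2\rho+\varepsilon)$-approximation in $F(k,m,\rho,\varepsilon)\cdot n$ time, for every $\varepsilon\in(0,1)$ and a suitable function $F$.*

**Proof.** If $k+m\ge n$, any $k$ points have cost zero. For (i), apply Theorem 15 to the coreset of Lemma 16 with error $1/2$. This loses a factor of 3.

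For (ii), use error $\varepsilon/(8\rho)$ and try all sets of at most $k$ points of $C$. Lemma 3 gives the factor. The search takes $s^{O(k)}$ time, and $(\log n)^{O(k)}$ is at most $n$ times a function of $k$. □

## 7. A matching lower bound

Consider a family of subsets of a universe $E$, with the promise that some $k$ of them cover $E$. For every $\varepsilon>0$, it is NP-hard to find $k$ sets that cover $(1-1/e+\varepsilon)|E|$ elements [20]. Under Gap-ETH, this cannot be done in time $F(k)$ times a polynomial in the input size, for any function $F$ [21].

The usual reduction to clustering [22] uses the incidence graph of the family. When every point may be a center, an element can serve other elements in two steps, which costs only ρ. We use the outlier budget to force all the centers to lie at the sets.

**Theorem 18.** *Fix a rational $\rho>1$ and $\beta<1+(\rho^2-1)/e$. Computing a β-approximation for the k-median with $m$ outliers of a ρ-metric is NP-hard. Under Gap-ETH it cannot be done in $F(k)\cdot\mathrm{poly}(n)$ time. Both claims hold even if $f$ is a fixed non-decreasing function of a metric.*

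**Proof.** Let $\psi(0)=0$ and $\psi(t)=\rho^{\lceil\log_2t\rceil}$ for $t>0$. For $t\ge t'$ we have $\psi(t+t')\le\psi(2t)=\rho\psi(t)$. So $f=\psi\circ\mathrm{dist}$ is a ρ-metric for every metric dist.

Take a coverage instance with $h\ge k$ sets, and a small constant $\varepsilon>0$. By duplicating all elements equally, we may assume that $h\le\varepsilon|E|$. Let $W=\lceil\rho^2|E|\rceil+k$, and let $j$ be the least positive integer with $kW\rho^{-j}\le1$.

Join each set to its elements by edges of length 1. Attach $W$ new leaves to each set by edges of length $2^{-j}$. A set together with its leaves is a *group*. Let $P$ be the set of all vertices, and let dist be the shortest-path distance truncated at 4. Put $m=(h-k)(W+1)$, so that exactly $k(W+1)+|E|$ points are charged. The construction takes polynomial time and preserves $k$.

The $k$ covering sets serve their own groups and all the elements. Hence

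$$\mathrm{opt}(P)\le|E|+kW\rho^{-j}\le(1+\varepsilon)|E|.\tag{11}$$

Let $X$ be a β-approximation. For small ε, its cost is less than $\rho^2|E|$ by (11).

Suppose that $X$ meets at most $k-1$ groups. Every point outside these groups and outside $X$ costs at least 1. At least $W+1+|E|-k\ge\rho^2|E|$ such points are charged, a contradiction. So $X$ consists of one point in each of $k$ groups. Let $\gamma|E|$ be the number of elements covered by the corresponding sets.

At least $|E|$ charged points lie outside these groups, and each costs at least 1. Uncovered elements and leaves of other groups are at distance greater than 2 from $X$, so they cost $\rho^2$. The remaining points outside the $k$ groups are the $\gamma|E|$ covered elements and at most $h$ sets. Therefore

$$\beta(1+\varepsilon)|E|\ge\mathrm{cost}(P,X)\ge\big(1+(\rho^2-1)(1-\gamma-\varepsilon)\big)|E|,$$

where the first inequality is by (11). If ε is small enough in terms of β and ρ, this gives $\gamma\ge1-1/e+\varepsilon$. The theorem follows from [20,21]. □

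## 8. Conclusion

The polynomial-time approximation threshold of k-median with outliers in ρ-metrics is $\Theta(\rho^2)$, unless P = NP. This order is attained in time near-linear in $n$ and polynomial in $k$, $m$ and ρ.

The leading constant remains open. Our lower bound uses many outliers, so it is also open whether a factor $o(\rho^2)$ is achievable in polynomial time when $m=0$.
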